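\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\s}{\mathbf s}
\newcommand{\rr}{\mathbf r}
\newcommand{\e}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Approximation Bounds for $\ell_1$-Regularized Sparse Rank-$1$ Tensor Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the lower bounds of Mao and Yang for their two algorithms for $\ell_1$-regularized sparse rank-$1$ tensor approximation. The original analysis rests on solving two nonconvex problems on the sphere. Here both are replaced by a triangle inequality for the part of a vector that thresholding removes, and the two algorithms are treated together. The same argument leads to stronger bounds. In particular, the bound for the second algorithm needs only one sparsification factor, whatever the order of the tensor. Examples show that the new constant is best possible for the second algorithm and nearly so for the first.
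\end{abstract}

\section{Introduction}

In sparse rank-$1$ approximation, a data tensor is to be fitted by an outer product of sparse vectors. The problem is a basic step in sparse higher-order PCA \cite{allen} and in sparse tensor decomposition \cite{sun}. Since it is nonconvex, it is useful to have fast algorithms whose output is guaranteed to be good for every input.

Such algorithms were obtained through multilinear relaxation by He, Li and Zhang \cite{hlz} in the non-sparse case, and by Mao and Yang \cite{my0} under $\ell_0$ constraints. For the $\ell_1$-regularized model, Mao and Yang \cite{my1} then gave two algorithms, V1 and V2, which sparsify one candidate vector per mode by soft thresholding. For an $n_1\times\cdots\times n_d$ tensor and parameters $0\le\omega_j<1/\sqrt{n_j}$, their main results \cite[Theorems 3.1 and 3.2]{my1} give the respective ratios
\[
\frac{\prod_{j=1}^d\gamma_j}{\sqrt{\prod_{j=2}^{d-1}n_j}}
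\quad\text{and}\quad
\frac{\prod_{j=1}^d\gamma_j}{\sqrt{\prod_{j=1}^{d-1}n_j}},
\qquad\text{where }\gamma_j:=1-\omega_j\sqrt{n_j}+\omega_j .
\]
Their proof, the only one we know of, uses five lemmas, and its main work is to estimate the loss caused by thresholding. First, an $\ell_1$-penalized linear function is maximized over the sphere, with the help of a result of Luss and Teboulle \cite{lt}. Second, the squared optimal value is minimized over all unit inputs, by classifying the solutions of a KKT system and comparing their support sizes. Two further lemmas handle the two algorithms, and a fifth shows that they are well defined.

This paper proves both theorems in full without solving either optimization problem. We examine the part of a vector that thresholding removes. This part has length at most $\omega\sqrt n$, and its component along the output is at least $\omega$. The triangle inequality then gives the factor $1-\omega\sqrt n+\omega$ at once. The complete proof is in Sect.~\ref{sec:proof} and depends on no result from the papers cited.

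The same two facts also improve the theorems. Using Pythagoras' theorem for the last step raises $\gamma_j$ to $\sqrt{1-(n_j-1)\omega_j^2}$. Comparing with the largest entry removes all but one of these factors from the bound for V2.

The splitting of a vector into its thresholded and removed parts is classical: it is Moreau's decomposition \cite{moreau} for the $\ell_1$ norm. Multiplying estimates along successive unfoldings is the scheme of \cite{hlz,my0,my1}, which we keep. Our contribution is the way the sparsification is estimated, together with the sharper bounds.

Sect.~\ref{sec:model} recalls the model. Sect.~\ref{sec:alg} describes the algorithms, proves the bounds of \cite{my1}, and then sharpens them. Sect.~\ref{sec:ex} gives worst-case examples, and Sect.~\ref{sec:con} concludes.

\medskip
\noindent{\bf Notation.} The $i$-th entry of a vector $\x$ is $\x(i)$. Its Euclidean, $\ell_1$ and maximum norms are $\|\x\|$, $\|\x\|_1$ and $\|\x\|_\infty$, and $\e_i$ is the $i$-th standard basis vector. We write $\|\cdot\|_F$ for the Frobenius norm, $\lambda_{\max}(\cdot)$ for the largest singular value, and $\otimes$ for the Kronecker product. For $\A\in\R^{n_1\times\cdots\times n_d}$, put
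\[
\A\x_1\cdots\x_d:=\sum_{i_1,\ldots,i_d}\A_{i_1\cdots i_d}\,\x_1(i_1)\cdots\x_d(i_d).
\]
Finally, $m_j:=n_{j+1}\cdots n_d$, with $m_d=1$.

\section{The $\ell_1$-Regularized Model}\label{sec:model}

Throughout, $d\ge3$ and $\A\in\R^{n_1\times\cdots\times n_d}$ is nonzero. (For $\A=0$ every bound below reads $0\ge0$.) Given parameters $\omega_j\ge0$, the model of \cite{my1}, a variant of that of Allen \cite{allen}, is
\begin{equation}\label{eq:model}
\max\ \A\x_1\cdots\x_d-\sum_{j=1}^d\omega_j\|\x_j\|_1
\quad\text{s.t.}\quad \|\x_j\|=1,\ 1\le j\le d.
\end{equation}
As in \cite{my1}, the bounds concern the term $\A\x_1\cdots\x_d$. It determines the quality of the fit, because the best multiple of the outer product of the $\x_j$ has squared error $\|\A\|_F^2-(\A\x_1\cdots\x_d)^2$.

The penalty enters the algorithms through soft thresholding and its normalization:
\[
S(\x,\omega)(i):=\sgn(\x(i))\max\{|\x(i)|-\omega,0\},
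\qquad
N(\x,\omega):=\frac{S(\x,\omega)}{\|S(\x,\omega)\|}.
\]
When $S(\x,\omega)=\mathbf 0$, the vector $N(\x,\omega)$ is defined in \cite{my1} as a signed basis vector. We will see that this case does not arise under the hypotheses of the theorems.

\section{The Algorithms and Their Approximation Bounds}\label{sec:alg}

The two algorithms of \cite{my1} differ in a single choice, so we state them together. Here \texttt{reshape} rearranges the entries of an array in column-major order.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}\small
{\bf Algorithms V1 and V2} \cite{my1}. Input: $\A$ and $\omega_1,\ldots,\omega_d$.
\begin{enumerate}
\item Set $A_1:=\texttt{reshape}(\A,n_1,m_1)$.
\item For $j=1,\ldots,d-1$, choose a unit vector $\y_j\in\R^{m_j}$ as follows:
\begin{itemize}
\item in V1, a maximizer of $\|A_j\y\|$ over $\|\y\|=1$;
\item in V2, a longest row of $A_j$, transposed and normalized.
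\end{itemize}
Then set $\x_j^*:=A_j\y_j/\|A_j\y_j\|$, $\z_j:=N(\x_j^*,\omega_j)$, and
\[
A_{j+1}:=\texttt{reshape}(A_j^\top\z_j,n_{j+1},m_{j+1}).
\]
\item The matrix $A_d$ is a single column. Set $\x_d^*:=A_d/\|A_d\|_F$ and $\z_d:=N(\x_d^*,\omega_d)$.
\item Output $(\z_1,\ldots,\z_d)$.
\end{enumerate}
\end{minipage}}
\end{center}

The vector $\z_j$ is written $\x_j^{\omega_j}$ in \cite{my1}. There V1 picks a unit pair maximizing $\x^\top A_j\y$, and V2 does not normalize the row. These descriptions give the same $\x_j^*$ as above.

\subsection{A short proof of the bounds}\label{sec:proof}

Only one fact about the sparsification is needed.

\begin{lemma}\label{lem:main}
Let $\x\in\R^n$ be a unit vector, $0\le\omega<1/\sqrt n$, and $\z=N(\x,\omega)$. Then $\ip{\x}{\z}\ge1-\omega\sqrt n+\omega$.
\end{lemma}

\begin{proof}
Write $\x=\s+\rr$ with $\s=S(\x,\omega)$. Every $|\rr(i)|$ is at most $\omega$, so $\|\rr\|\le\omega\sqrt n<1$. Hence $\s\ne\mathbf 0$ and $\z=\s/\|\s\|$. Wherever $\z(i)\ne0$ we have $\rr(i)=\omega\sgn(\z(i))$, so $\ip{\rr}{\z}=\omega\|\z\|_1\ge\omega$. By the triangle inequality,
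\[
\ip{\x}{\z}=\|\s\|+\ip{\rr}{\z}\ge1-\|\rr\|+\omega\ge1-\omega\sqrt n+\omega.\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{my1}}]\label{th:main}
Let $0\le\omega_j<1/\sqrt{n_j}$ and $\gamma_j=1-\omega_j\sqrt{n_j}+\omega_j$ for $1\le j\le d$. Both algorithms are well defined, and their outputs satisfy
\begin{align}
\A\z_1\cdots\z_d&\ge\frac{\prod_{j=1}^d\gamma_j}{\sqrt{\prod_{j=2}^{d-1}n_j}}\,\lambda_{\max}(A_1)&&\text{for V1},\label{eq:v1}\\
\A\z_1\cdots\z_d&\ge\frac{\prod_{j=1}^d\gamma_j}{\sqrt{\prod_{j=1}^{d-1}n_j}}\,\|\A\|_F&&\text{for V2}.\label{eq:v2}
\end{align}
Moreover, $\|\A\|_F\ge\lambda_{\max}(A_1)\ge\A\tilde\x_1\cdots\tilde\x_d$ for all unit vectors $\tilde\x_1,\ldots,\tilde\x_d$.
\end{theorem}

\begin{proof}
Let $j<d$ and suppose that $A_j\ne0$, as is the case for $j=1$. With the choice of V2, one entry of $A_j\y_j$ equals the largest row norm of $A_j$, so $\|A_j\y_j\|\ge\|A_j\|_F/\sqrt{n_j}>0$. The choice of V1 can only increase $\|A_j\y_j\|$. In both cases, the Cauchy--Schwarz inequality and Lemma~\ref{lem:main} give
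\begin{equation}\label{eq:step}
\|A_{j+1}\|_F=\|A_j^\top\z_j\|\ge\ip{A_j\y_j}{\z_j}\ge\gamma_j\|A_j\y_j\|\ge\frac{\gamma_j}{\sqrt{n_j}}\|A_j\|_F .
\end{equation}
Since $\gamma_j>0$, we get $A_{j+1}\ne0$, and by induction every step is well defined. The column $A_d$ is the contraction of $\A$ with $\z_1,\ldots,\z_{d-1}$, so Lemma~\ref{lem:main} also gives
\begin{equation}\label{eq:last}
\A\z_1\cdots\z_d=\ip{A_d}{\z_d}\ge\gamma_d\|A_d\|_F .
\end{equation}
Chaining \eqref{eq:last} with \eqref{eq:step} for $j=d-1,\ldots,1$ proves \eqref{eq:v2}. For V1 we have $\|A_1\y_1\|=\lambda_{\max}(A_1)$, and omitting the last inequality of \eqref{eq:step} at $j=1$ proves \eqref{eq:v1}. Finally,
\[
\A\tilde\x_1\cdots\tilde\x_d=\tilde\x_1^\top A_1(\tilde\x_d\otimes\cdots\otimes\tilde\x_2)\le\lambda_{\max}(A_1)\le\|\A\|_F.\qedhere
\]
\end{proof}

\begin{remark}
The relations $\ip{\x}{\z}=\|\s\|+\omega\|\z\|_1$, $\|\s\|\ge1-\omega\sqrt n$ and $\|\z\|_1\ge1$ all occur in \cite{my1}. There the first two come from the two optimization problems \cite[Lemmas 3.1 and 3.2]{my1}. Here they are read off from $\x=\s+\rr$, and we never use that $N(\x,\omega)$ maximizes anything. The line \eqref{eq:step} takes the place of \cite[Lemmas 3.3--3.5]{my1}, whose Cauchy--Schwarz step and row estimate it retains.
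\end{remark}

\subsection{Sharper bounds}

The proof of the theorems of \cite{my1} is now complete. The rest of the paper shows what more the splitting $\x=\s+\rr$ gives.

\begin{lemma}\label{lem:sharp}
Under the hypotheses of Lemma~\ref{lem:main},
\[
\ip{\x}{\z}\ge\sqrt{1-(n-1)\omega^2}
\qquad\text{and}\qquad
\ip{\x}{\z}\ge\|\x\|_\infty .
\]
\end{lemma}

\begin{proof}
Keep $\s$ and $\rr$ from the proof of Lemma~\ref{lem:main}. Since $\x-\rr$ is parallel to $\z$, the vectors $\x$ and $\rr$ have the same component orthogonal to $\z$. By Pythagoras' theorem,
\[
1-\ip{\x}{\z}^2=\|\rr\|^2-\ip{\rr}{\z}^2\le n\omega^2-\omega^2 .
\]
As $\ip{\x}{\z}>0$, this is the first claim. The second follows from
\[
\ip{\x}{\z}\ge\|\s\|+\omega\ge\|\s\|_\infty+\|\rr\|_\infty\ge\|\x\|_\infty.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:sharp}
Let $0\le\omega_j<1/\sqrt{n_j}$ and $c_j:=\sqrt{1-(n_j-1)\omega_j^2}$ for $1\le j\le d$. Then $\gamma_j\le c_j\le1$, and
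\begin{align}
\A\z_1\cdots\z_d&\ge\frac{\prod_{j=1}^dc_j}{\sqrt{\prod_{j=2}^{d-1}n_j}}\,\lambda_{\max}(A_1)&&\text{for V1},\label{eq:s1}\\
\A\z_1\cdots\z_d&\ge\frac{c_d}{\sqrt{\prod_{j=1}^{d-1}n_j}}\,\|\A\|_F&&\text{for V2}.\label{eq:s2}
\end{align}
\end{theorem}

\begin{proof}
Clearly $c_j\le1$, and expanding the squares gives
\[
c_j^2-\gamma_j^2=2\omega_j(\sqrt{n_j}-1)(1-\omega_j\sqrt{n_j})\ge0.
\]
By the first claim of Lemma~\ref{lem:sharp}, both \eqref{eq:step} and \eqref{eq:last} hold with $c_j$ in place of $\gamma_j$. This proves \eqref{eq:s1}. For V2, recall that the largest row norm of $A_j$ is an entry of $A_j\y_j$. The second claim therefore gives, for $j<d$,
\[
\|A_{j+1}\|_F\ge\ip{A_j\y_j}{\z_j}\ge\|A_j\y_j\|_\infty\ge\|A_j\|_F/\sqrt{n_j}.
\]
Together with $\A\z_1\cdots\z_d\ge c_d\|A_d\|_F$, this proves \eqref{eq:s2}.
\end{proof}

\begin{remark}
Mao and Yang recommend taking $\omega_j$ just below $1/\sqrt{n_j}$. If all $n_j=n$ and $\omega_j\to1/\sqrt n$, the constant in \eqref{eq:v2} tends to $n^{-d+1/2}$, whereas that in \eqref{eq:s2} tends to $n^{-d/2}$. Apart from the factor $c_d$, the constant in \eqref{eq:s2} is the classical lower bound on the ratio of the spectral and Frobenius norms of a tensor, which involves no sparsity; see \cite{lnsu}.
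\end{remark}

\section{Worst-Case Examples}\label{sec:ex}

We now test the constants of Theorem~\ref{th:sharp} against the quantities $\|\A\|_F$ and $\lambda_{\max}(A_1)$ that appear there. Assume that $2\le n_j\le m_j$ for $j<d$, which includes all cubical tensors of side at least $2$. Let
\[
\w_j:=(c_j,\omega_j,\ldots,\omega_j)^\top\in\R^{n_j}.
\]
This is a unit vector, and $c_j>\omega_j$ because $n_j\omega_j^2<1$. Hence $N(\w_j,\omega_j)=\e_1$ and $\ip{\w_j}{\e_1}=c_j$, so both inequalities of Lemma~\ref{lem:sharp} are attained.

Fix $0<t<1$. In each example we start from $A_d:=\w_d$ and construct $A_{d-1},\ldots,A_1$ in turn; the last of these determines $\A$. We write $\mathbf a_j\in\R^{m_j}$ for the vector of stacked columns of $A_{j+1}$.

\begin{example}[Algorithm V2]
Let $A_j$ have mutually orthogonal rows, the first equal to $\mathbf a_j^\top$ and the others of length $t\|\mathbf a_j\|$. On this matrix V2 selects the first row, finds $\x_j^*=\z_j=\e_1$, and passes to $A_{j+1}$. Thus
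\[
\A\z_1\cdots\z_d=c_d,
\qquad
\|\A\|_F^2=\prod_{j=1}^{d-1}\bigl(1+t^2(n_j-1)\bigr).
\]
Letting $t\to1$ shows that the constant in \eqref{eq:s2} cannot be increased.
\end{example}

\begin{example}[Algorithm V1]
Let $P_j$ be the orthogonal projector onto a subspace of $\R^{n_j}$ of dimension $n_j-2$ that is orthogonal to $\e_1$ and $\w_j$. Since $n_j\le m_j$, there is $Q_j\in\R^{n_j\times m_j}$ with $Q_jQ_j^\top=I$ and $Q_j^\top\w_j=\mathbf a_j/\|\mathbf a_j\|$. Put $t_1=0$ and $t_j=t$ for $j\ge2$, and set
\[
A_j:=\frac{\|\mathbf a_j\|}{c_j}\bigl(\w_j\w_j^\top+t_jP_j\bigr)Q_j .
\]
Then $A_j^\top\e_1=\mathbf a_j$. The singular values of $A_j$ are $\|\mathbf a_j\|/c_j$ times $1,t_j,\ldots,t_j,0$, and the leading left singular vector is $\pm\w_j$. So V1 finds $\z_j=\pm\e_1$ and reproduces each $A_{j+1}$ up to sign. In the last step $\z_d$ takes the sign of the last column, so
\[
\A\z_1\cdots\z_d=c_d,
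\qquad
\lambda_{\max}(A_1)=\frac{\prod_{j=2}^{d-1}\sqrt{1+t^2(n_j-2)}}{\prod_{j=1}^{d-1}c_j}.
\]
Letting $t\to1$ shows that the constant in \eqref{eq:s1} cannot be increased by more than the factor $\prod_{j=2}^{d-1}\sqrt{n_j/(n_j-1)}$.
\end{example}

\section{Conclusions}\label{sec:con}

Both approximation theorems of Mao and Yang \cite{my1} follow from two elementary facts about the part of a vector removed by soft thresholding, and one chain of inequalities. The same facts give larger constants for the unchanged algorithms. For the sizes considered in Sect.~\ref{sec:ex}, the constant for V2 is optimal relative to $\|\A\|_F$. The constant for V1 is optimal relative to $\lambda_{\max}(A_1)$ up to a factor that tends to $1$ as the dimensions grow with $d$ fixed.

\end{document}
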